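\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{defn}{Definition}

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Qs}{\mathbb{Q}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Ph}{\hat{P}}
\DeclareMathOperator{\tra}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Universally Linked Pairs of Generic Bar Frameworks}
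\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two non-adjacent vertices of a bar framework in $\Rs^r$ are universally linked if the edge lengths determine their distance in all dimensions. Alfakih gave a sufficient condition for this in terms of one positive semidefinite stress matrix.

We show that his condition, extended to a chain of stress matrices, is necessary and sufficient for generic frameworks. This follows from a finer result which determines, for each $s\ge r$, the distances that can change under small motions of a generic framework in $\Rs^s$. The theorems of Asimow--Roth and Gortler--Thurston correspond to the two extreme values of $s$. We also prove the following. (i) In every dimension the chain may have to be of length linear in the number of vertices, so the original condition is not necessary even for generic frameworks. (ii) A pair that is universally linked in one generic framework is globally linked in all generic frameworks. The converse holds for all graphs if and only if $r\le 2$.
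\end{abstract}

\section{Introduction and Main Results}
\label{int}

Let $G$ be a simple graph with vertices $1,\ldots,n$, and let $\Eb(G)$ be the set of its \emph{missing edges}, that is, its pairs of distinct non-adjacent vertices. A \emph{framework} $(G,p)$ in $\Rs^r$ places vertex $i$ at a point $p^i\in\Rs^r$. We assume for the given framework that $1\le r\le n-2$ and that the points affinely span $\Rs^r$. It is \emph{generic} if its $nr$ coordinates are algebraically independent over $\Qs$. Write $D_p=(\|p^i-p^j\|^2)$. A framework $(G,q)$, in any dimension, is \emph{equivalent} to $(G,p)$ if $D_q$ and $D_p$ agree on the edges of $G$. A missing edge $\{k,l\}$ is \emph{universally linked} if they then also agree at $(k,l)$, and $(G,p)$ is \emph{universally rigid} if this holds for all missing edges.

For a vector $y=(y_{ij})$ indexed by $\Eb(G)$, let $\E(y)$ be the symmetric $n\times n$ matrix with entries $y_{ij}$ at the missing edges and zeros elsewhere. The equivalent frameworks are recorded by the \emph{Cayley configuration spectrahedron}
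\[
\Fs=\{y:\ D_p+\E(y)=D_q \mbox{ for some } q\}.
\]
Let $P$ be the $n\times r$ matrix with rows $(p^i)^T$, let $e$ be the all-ones vector, and put $\Ph=[P\;\,e]$. A \emph{stress matrix} of $(G,p)$ is a symmetric matrix $\Omega$ that vanishes at the missing edges and satisfies $\Omega\Ph=\bz$. A \emph{Gale matrix} is a matrix $Z$ whose columns are a basis of the null space of $\Ph^T$. Our starting point is the following theorem.

\begin{thm}[Alfakih \cite{alf15}]\label{thmalf}
Let $\Omega$ be a positive semidefinite stress matrix of $(G,p)$ and let $\{k,l\}\in\Eb(G)$. If
\begin{equation}\label{condalf}
\Omega\,\E(y)=\bz \quad\mbox{implies}\quad y_{kl}=0,
\end{equation}
then $\{k,l\}$ is universally linked.
\end{thm}

Imposing (\ref{condalf}) at every missing edge gives the Strong Arnold Property, and with it the second main theorem of \cite{alf15}, which contains Connelly's criterion for universal rigidity \cite{con82}. A non-generic example in \cite{alf15} shows that these conditions are not necessary. If the framework is generic and \emph{all} of its missing edges are universally linked, a converse is known; see \cite{ot20} for its extension to tensegrities.

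\begin{thm}[Gortler and Thurston \cite{gt14}]\label{thmgt}
A generic universally rigid framework on $n\ge r+2$ vertices in $\Rs^r$ has a positive semidefinite stress matrix of rank $n-r-1$.
\end{thm}

This paper treats a single pair in a generic framework that may otherwise be flexible. Here one stress matrix turns out to be too few, so we use sequences of them.

\begin{defn}\label{defchain}
Let $\Omega_1,\ldots,\Omega_t$ be symmetric matrices that vanish at the missing edges, and put $\Ns_0=\Rs^n$. They form a \emph{nested sequence} for $(G,p)$ if, for $j=1,\ldots,t$, the matrix $\Omega_j$ is positive semidefinite on $\Ns_{j-1}$ and the subspace
\[
\Ns_j=\{x\in\Ns_{j-1}:\ x^T\Omega_jx=0\}
\]
contains the columns of $\Ph$. A nested sequence of stress matrices is a \emph{stress chain}.
\end{defn}

Let the columns of $V$ be a basis of $e^\perp$, and let the columns of $W$ span $\Ns_t^\perp$. The counterpart of (\ref{condalf}) for a nested sequence is
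\begin{equation}\label{condchain}
V^T\E(y)\,W=\bz \quad\mbox{implies}\quad y_{kl}=0 .
\end{equation}
For $t=1$ the two conditions coincide \cite[Lemma 8]{alf15}. Our first main result turns Theorem~\ref{thmalf} into a characterization.

\begin{thm}\label{thmmain}
Let $(G,p)$ be a generic framework in $\Rs^r$ with Gale matrix $Z$, and let $\{k,l\}\in\Eb(G)$. The following statements are equivalent:
\begin{enumerate}
\item $\{k,l\}$ is universally linked.
\item $Z^T\E(y)Z\preceq\bz$ implies $y_{kl}=0$.
\item Some stress chain of length at most $n-r-1$ satisfies Condition (\ref{condchain}).
\end{enumerate}
One such chain serves all universally linked pairs: it can be chosen so that
\begin{equation}\label{eqaff}
\aff(\Fs)=\{y:\ V^T\E(y)W=\bz\}.
\end{equation}
Statement 3 implies Statement 1 for non-generic frameworks as well.
\end{thm}

The proof is in Section \ref{secaff}. The closest earlier result is that of Connelly and Gortler \cite{cg15}, who characterize the universal rigidity of arbitrary frameworks by means of facial reduction \cite{bw81}. Their certificates are nested sequences with $\Omega_je=\bz$, and the implication from Statement 3 to Statement 1 is their argument. However, their matrices after the first need not be stress matrices. What is new in Theorem \ref{thmmain} is the necessity of Statements 2 and 3: the question is decided by the ordinary stresses of $(G,p)$, through one homogeneous matrix inequality of order $n-r-1$.

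\begin{exa}
Statement 2 can fail for a universally linked pair of a non-generic framework. Place four vertices at $(-1,0)$, $(0,0)$, $(1,0)$, $(0,1)$, with $\{1,4\}$ as the only missing edge. The first three points stay collinear in every equivalent framework, so $\{1,4\}$ is universally linked. But $Z=(1,-2,1,0)^T$, and $Z^T\E(y)Z=0$ for all $y$.
\end{exa}

We deduce Theorem \ref{thmmain} from a result that treats each dimension $s\ge r$ separately. Define
\begin{align*}
\Fs_s&=\{y:\ D_p+\E(y)=D_q \mbox{ for some } q \mbox{ in }\Rs^s\},\\
\Cs_s&=\{y:\ Z^T\E(y)Z\preceq\bz,\ \ \rank Z^T\E(y)Z\le s-r\}.
\end{align*}
These sets need not be convex when $s<n-1$. We call $\{k,l\}$ \emph{locally linked in $\Rs^s$} if $y_{kl}=0$ for all $y\in\Fs_s$ sufficiently close to $\bz$. The framework is \emph{rigid in $\Rs^s$} if all missing edges are locally linked in $\Rs^s$. The \emph{tangent cone} of $\Fs_s$ at $\bz$ consists of the limits of sequences $\lambda_iy^i$ with $\lambda_i>0$, $y^i\in\Fs_s$ and $y^i\to\bz$.

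\begin{thm}\label{thmcone}
Let $(G,p)$ be a generic framework in $\Rs^r$ and let $s\ge r$. The tangent cone of $\Fs_s$ at $\bz$ is $\Cs_s$. A missing edge $\{k,l\}$ is locally linked in $\Rs^s$ if and only if $y_{kl}=0$ for all $y\in\Cs_s$.
\end{thm}

Theorem \ref{thmcone} is proved in Section \ref{seccone}. Applied to all missing edges at once, it gives the theorem of Asimow and Roth \cite{ar78} for $s=r$, Theorem \ref{thmgt} for $s=n-1$, and a stress criterion for each dimension in between (Corollary \ref{corrigid}).

The next result shows that the bound on the length in Theorem \ref{thmmain} is optimal up to a constant factor, in every dimension. Points in $\Rs^r$ are in \emph{general position} if any $r+1$ of them are affinely independent.

\begin{thm}\label{thmlength}
For all $r,t\ge1$ there is a graph $G$ on $n=8t+r+1$ vertices with a missing edge $\{k,l\}$ such that:
\begin{enumerate}
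\item $\{k,l\}$ is universally linked in every framework $(G,p)$ in general position in $\Rs^r$.
\item For all generic $p$ in a nonempty open set of configurations in $\Rs^r$, every nested sequence satisfying Condition (\ref{condchain}) has length at least $t$, and no universally rigid subframework of $(G,p)$ contains both $k$ and $l$.
\end{enumerate}
\end{thm}

For $r=1$ and $t=2$ we get a generic framework on the line, with $18$ vertices, for which the converse of Theorem \ref{thmalf} fails. Thus the direct analogue of Theorem \ref{thmgt} for pairs is false. Long facial reduction sequences for non-generic matrix completion problems were constructed by Tanigawa \cite{tan17}, and universal rigidity on the line is studied in \cite{jn15}. Our construction is given in Section \ref{seclength}.

Our last main result concerns the graph alone. A missing edge $\{k,l\}$ is \emph{globally linked in $G$ in $\Rs^r$} if $\|q^k-q^l\|=\|p^k-p^l\|$ for every generic $(G,p)$ in $\Rs^r$ and every equivalent $(G,q)$ in $\Rs^r$.

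\begin{thm}\label{thmglobal}
Let $\{k,l\}\in\Eb(G)$, and consider the following statements about generic frameworks of $G$ in $\Rs^r$:
\begin{enumerate}
\item[(a)] Some generic framework has a positive semidefinite stress matrix satisfying (\ref{condalf}).
\item[(b)] In some generic framework, $\{k,l\}$ is universally linked.
\item[(c)] In some generic framework, $\{k,l\}$ is locally linked in $\Rs^{r+1}$.
\item[(d)] $\{k,l\}$ is globally linked in $G$ in $\Rs^r$.
\end{enumerate}
Then (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d) for every $r$. For $r\le2$ the four statements are equivalent. For each $r\ge3$ there is an example in which (d) holds and (c) fails.
\end{thm}

For whole frameworks, the connection between global rigidity and motions in $\Rs^{r+1}$ is due to Gortler, Healy and Thurston \cite{ght10}, and the analogue of (d) $\Rightarrow$ (a) holds in all dimensions by a theorem of Connelly, Gortler and Theran \cite{cgt20}. Pairs behave differently. In particular, (b) $\Rightarrow$ (d) does not follow from the definitions: for $r\ge2$, the edge lengths may determine a distance within $\Rs^r$ for some generic frameworks of $G$ and not for others (see \cite{jt26}). Theorem \ref{thmglobal} is proved in Section \ref{secglobal}. Its planar case uses the recent description of globally linked pairs by Jord\'an and Tanigawa \cite{jt26}.

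\subsection{Notation}

The symmetric matrices of order $m$ form the space $\Sy^m$, with the trace inner product. For a subspace $\Ms$ of $\Rs^m$, $\Sy(\Ms)$ consists of the matrices in $\Sy^m$ whose range lies in $\Ms$. The configuration matrix of a framework $(G,q)$ is denoted by $Q$. For vectors $u$ and $v$ we write $u\odot v=uv^T+vu^T$. We put $c=n-r-1$ and $\Cs=\Cs_{n-1}=\{y: Z^T\E(y)Z\preceq\bz\}$. None of our statements depends on the choice of $Z$, and we take $Z^TZ=I$ unless we say otherwise.

\section{Preliminaries}

Here we collect the standard facts and the published results used in the proofs.

\subsection{Distance Matrices and Stress Matrices}

For $B\in\Sy^n$ let $\K(B)=\diag(B)e^T+e\,\diag(B)^T-2B$, so that $D_q=\K(QQ^T)$. If $(G,q)$ is equivalent to $(G,p)$, the corresponding point $y\in\Fs$ therefore satisfies
\begin{equation}\label{eqy}
\E(y)=\K(QQ^T-PP^T).
\end{equation}
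We will repeatedly use the identity
\begin{equation}\label{eqK}
u^T\K(B)v=-2\,u^TBv\qquad\mbox{for } u,v\in e^\perp .
\end{equation}
Since $n$ points span at most $n-1$ dimensions, $\Fs=\Fs_{n-1}$. The set $\Fs$ contains $\bz$, and it is convex, as the configurations $[\sqrt{\lambda}\,Q\;\;\sqrt{1-\lambda}\,Q']$ show. Hence a pair is universally linked if and only if it is locally linked in $\Rs^{n-1}$.

Let $\Ls$ be the subspace of $\Sy^c$ formed by all the matrices $Z^T\E(y)Z$.

\begin{lem}[\cite{alf10}]\label{lemstress}
The stress matrices of $(G,p)$ are the matrices $Z\Psi Z^T$ with $\Psi\in\Ls^\perp$.
\end{lem}
\begin{proof}
A symmetric $\Omega$ satisfies $\Omega\Ph=\bz$ exactly when $\Omega=Z\Psi Z^T$ for some $\Psi\in\Sy^c$. It vanishes at the missing edges exactly when $\tra(\Omega\E(y))=\tra(\Psi Z^T\E(y)Z)$ is zero for all $y$.
\end{proof}

The following theorem of the alternative is a standard consequence of the separation theorem.

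\begin{lem}\label{lemalt}
A subspace of $\Sy^m$ that contains no positive definite matrix is orthogonal to some nonzero positive semidefinite matrix.
\end{lem}

\subsection{Generic Frameworks}

We call a set \emph{$\Qs$-definable} if it is described by a formula built from polynomial equations and inequalities with rational coefficients, Boolean operations, and quantifiers over real variables.

\begin{lem}\label{lemgen}
If a generic configuration $p$ lies in the closure of a $\Qs$-definable set $\As$ of configurations, then $p$ lies in the interior of $\As$.
\end{lem}
\begin{proof}
By quantifier elimination \cite{bpr06}, membership in $\As$ depends only on the signs of finitely many nonzero rational polynomials. None of them vanishes at $p$. So some neighborhood of $p$ is contained in $\As$ or is disjoint from it.
\end{proof}

An \emph{infinitesimal motion} of $(G,p)$ is an $n\times r$ matrix $U$, with rows $(u^i)^T$, such that $(p^i-p^j)^T(u^i-u^j)=0$ on all edges. The framework is \emph{infinitesimally rigid} if every infinitesimal motion satisfies this equation for all pairs $i,j$. A graph is \emph{globally rigid} in $\Rs^r$ if all its missing edges are globally linked in $\Rs^r$. It is \emph{$\mathcal{R}_2$-connected} if it has at least four vertices, no isolated vertices, and any two edges lie in a common circuit of the generic planar rigidity matroid. The maximum number of internally disjoint paths between $k$ and $l$ in a graph $H$ is denoted by $\kappa_H(k,l)$. The next theorem is needed only in Section \ref{secglobal}.

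\begin{thm}\label{thmknown}
\begin{enumerate}
\item (Connelly \cite{con05}; see also \cite{ght10}.) If $(G,p)$ is generic in $\Rs^r$ and $(G,q)$ is an equivalent framework in $\Rs^r$, then $\Omega Q=\bz$ for every stress matrix $\Omega$ of $(G,p)$.
\item Let $H$ be globally rigid in $\Rs^r$, with $m\ge r+2$ vertices. Its generic frameworks in $\Rs^r$ are infinitesimally rigid, and remain so when any one edge is deleted (Hendrickson \cite{hen92}). One of them has a positive semidefinite stress matrix of rank $m-r-1$ (Connelly, Gortler and Theran \cite{cgt20}).
\item (Jackson and Jord\'an \cite{jj05}.) An $\mathcal{R}_2$-connected graph $H$ is $2$-connected. If it is $3$-connected, it is globally rigid in $\Rs^2$. If it is the union of two induced subgraphs, each with at least three vertices, that have exactly the vertices $a,b$ in common, then both subgraphs are $\mathcal{R}_2$-connected once the edge $\{a,b\}$ is included.
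\item (Jord\'an and Tanigawa \cite[Theorem 1.3]{jt26}.) A missing edge $\{k,l\}$ is globally linked in $G$ in $\Rs^2$ if and only if $\kappa_H(k,l)\ge3$ for some $\mathcal{R}_2$-connected subgraph $H$ of $G$. It is globally linked in $\Rs^1$ if and only if $k$ and $l$ lie on a common cycle (this is well known; see \cite[Section 1]{jt26}).
\end{enumerate}
\end{thm}

\section{The Tangent Cone of $\Fs_s$}
\label{seccone}

We first describe $\Cs_s$ without reference to a Gale matrix. Genericity is not needed for this step.

\begin{lem}\label{lemUY}
A vector $y$ lies in $\Cs_s$ if and only if there are matrices $U$ of size $n\times r$ and $Y$ of size $n\times(s-r)$ such that
\begin{equation}\label{eqUY}
\E(y)=\K(PU^T+UP^T+YY^T).
\end{equation}
In particular, $\Cs_r=\{\bz\}$ if and only if $(G,p)$ is infinitesimally rigid.
\end{lem}
\begin{proof}
If (\ref{eqUY}) holds, then $Z^T\E(y)Z=-2Z^TYY^TZ$ by (\ref{eqK}), so $y\in\Cs_s$.

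Conversely, let $y\in\Cs_s$. Write $-\frac12Z^T\E(y)Z=Y_0Y_0^T$, where $Y_0$ has $s-r$ columns, and put $Y=ZY_0$. The symmetric matrix $B=-\frac12\E(y)-YY^T$ satisfies $Z^TBZ=\bz$. The ranges of $Z$ and $\Ph$ are orthogonal complements, so
\[
B=PU^T+UP^T+e\odot a
\]
for some matrix $U$ and vector $a$. Now (\ref{eqUY}) follows from $\K(e\odot a)=\bz$ and $\K(-\frac12\E(y))=\E(y)$.

The last assertion holds because the $(i,j)$ entry of $\K(PU^T+UP^T)$ is $2(p^i-p^j)^T(u^i-u^j)$.
\end{proof}

Equation (\ref{eqUY}) says that the path $[P+\tau^2U\;\;\tau Y]$ changes $D_p$ by $\tau^2\E(y)+O(\tau^4)$. It is thus a second-order flex of the kind studied in \cite{cg17}. To obtain exactly equivalent frameworks from it we use the identity
\begin{equation}\label{eqavg}
(P+\tfrac{\tau}{2}U)(P+\tfrac{\tau}{2}U)^T+\tau YY^T-(P-\tfrac{\tau}{2}U)(P-\tfrac{\tau}{2}U)^T=\tau\,(PU^T+UP^T+YY^T).
\end{equation}
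For $Y=\bz$ this is the classical averaging and de-averaging of frameworks; see \cite[Section 2.6]{izm17}.

\begin{lem}\label{lemO}
Let $(G,p)$ be generic, and let $\Os$ be a $\Qs$-definable set of vectors $y$ that is closed under multiplication by positive scalars. Then $\Cs_s\cap\Os\ne\emptyset$ if and only if $\Fs_s\cap\Os$ has points arbitrarily close to $\bz$.
\end{lem}
\begin{proof}
Let $y\in\Cs_s\cap\Os$, with $U$ and $Y$ as in (\ref{eqUY}). Fix a rational $\varepsilon>0$. Let $\As_\varepsilon$ be the set of configurations $p'$ in $\Rs^r$ for which
\[
D_{p'}+\E(y')=D_q \quad\mbox{for some $q$ in $\Rs^s$ and some $y'\in\Os$ with $\|y'\|<\varepsilon$}.
\]
This set is $\Qs$-definable. For small $\tau>0$ it contains $P-\frac{\tau}{2}U$, since by (\ref{eqavg}) we may take $y'=\tau y$ and $Q=[P+\frac{\tau}{2}U\;\;\sqrt{\tau}\,Y]$. Lemma \ref{lemgen} gives $p\in\As_\varepsilon$. Hence $\Fs_s\cap\Os$ has a point of norm less than $\varepsilon$.

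Conversely, let $y^i\in\Fs_s\cap\Os$ tend to $\bz$, and let $Q_i$ be corresponding configurations in $\Rs^s$ with centroid at the origin. They are bounded, so a subsequence converges to a configuration with distance matrix $D_p$. After passing to this subsequence and applying one isometry of $\Rs^s$, we have $Q_i=[P_i\;\,Y_i]\to[P\;\,\bz]$. Put $\bar P_i=\frac12(P+P_i)$ and $U_i=P_i-P$. By (\ref{eqy}), and (\ref{eqavg}) with $\tau=1$,
\[
\E(y^i)=\K(\bar P_iU_i^T+U_i\bar P_i^T+Y_iY_i^T).
\]
So $\bar P_i$ belongs to the $\Qs$-definable set of configurations for which (\ref{eqUY}) has a solution $(y,U,Y)$ with $y\in\Os$. Since $\bar P_i\to P$, Lemma \ref{lemgen} puts $P$ in this set. By Lemma \ref{lemUY}, $\Cs_s$ meets $\Os$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcone}]
The assertion about $\{k,l\}$ is Lemma \ref{lemO} with $\Os=\{y:y_{kl}\ne0\}$.

Both $\Cs_s$ and the tangent cone contain $\bz$. Let $y\ne\bz$. Choose open balls $B_1,B_2,\ldots$ that contain $y$, have rational centers, and have rational radii tending to $0$. Let $\Os_i$ be the set of positive multiples of points of $B_i$. Since $\Cs_s$ is a closed cone, $y\in\Cs_s$ if and only if $\Cs_s$ meets every $\Os_i$. On the other hand, $y$ is in the tangent cone if and only if every $\Fs_s\cap\Os_i$ has points arbitrarily close to $\bz$. These two conditions are equivalent by Lemma \ref{lemO}.
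\end{proof}

\begin{cor}\label{corrigid}
A generic framework in $\Rs^r$ is rigid in $\Rs^s$ if and only if it is infinitesimally rigid in $\Rs^r$ and, for every $n\times(s-r)$ matrix $Y$ with $Z^TY\ne\bz$, some stress matrix $\Omega$ has $\tra(Y^T\Omega Y)\ne0$.
\end{cor}
\begin{proof}
By Theorem \ref{thmcone}, rigidity in $\Rs^s$ is equivalent to $\Cs_s=\{\bz\}$. This means that $\Cs_r=\{\bz\}$ and that $\Ls$ contains no nonzero matrix of the form $Z^TYY^TZ$. Apply Lemmas \ref{lemUY} and \ref{lemstress}.
\end{proof}

This also recovers Theorem \ref{thmgt}. For a generic universally rigid framework, $\Ls$ contains no nonzero positive semidefinite matrix, so $\Ls^\perp$ contains a positive definite one by Lemma \ref{lemalt}.

\section{The Affine Hull of $\Fs$}
\label{secaff}

Every stress chain confines $\Fs$ to a subspace. The argument is that of \cite{cg15}, and for $t=1$ that of \cite{alf15}.

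\begin{lem}\label{lemsuff}
For any stress chain of any framework, $V^T\E(y)W=\bz$ for all $y\in\Fs$.
\end{lem}
\begin{proof}
Let $Q$ satisfy (\ref{eqy}). Since $\Omega_j\Ph=\bz$ and $\Omega_j$ vanishes at the missing edges,
\[
0=\tra(\Omega_j\E(y))=-2\tra(Q^T\Omega_jQ).
\]
If the columns of $Q$ lie in $\Ns_{j-1}$, where $\Omega_j$ is positive semidefinite, they must therefore lie in $\Ns_j$. By induction $Q^TW=\bz$. Also $\Ph^TW=\bz$, so (\ref{eqK}) gives $V^T\E(y)W=-2V^T(QQ^T-PP^T)W=\bz$.
\end{proof}

To find a chain, we apply facial reduction to the cone $\Cs$ instead of $\Fs$. This is what makes every term a stress matrix.

\begin{lem}\label{lemnec}
Every framework has a stress chain of length at most $c$ such that each solution of $V^T\E(y)W=\bz$ is a difference of two elements of $\Cs$.
\end{lem}
\begin{proof}
Choose $y^*\in\Cs$ so that $A^*=-Z^T\E(y^*)Z$ has the largest possible rank, and let $\Ms$ be the range of $A^*$. Put $\Ms_0=\Rs^c$.

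Suppose that $\Ms_{j-1}$ properly contains $\Ms$. By the choice of $y^*$, no matrix in $\Ls\cap\Sy(\Ms_{j-1})$ is positive definite on $\Ms_{j-1}$. Lemma \ref{lemalt}, applied in $\Sy(\Ms_{j-1})$, gives a nonzero positive semidefinite $\Phi\in\Sy(\Ms_{j-1})$ that lies in
\[
(\Ls\cap\Sy(\Ms_{j-1}))^\perp=\Ls^\perp+\Sy(\Ms_{j-1})^\perp .
\]
Hence some $\Psi_j\in\Ls^\perp$ defines the same quadratic form on $\Ms_{j-1}$ as $\Phi$. Its zero set $\Ms_j$ in $\Ms_{j-1}$ is a proper subspace of $\Ms_{j-1}$, and it contains $\Ms$ because $\tra(\Psi_jA^*)=0$.

After $t\le c$ steps we reach $\Ms_t=\Ms$. By Lemma \ref{lemstress}, the matrices $\Omega_j=Z\Psi_jZ^T$ form a stress chain, with $\Ns_j=\{x:Z^Tx\in\Ms_j\}$. In particular $\Ns_t^\perp=Z\Ms^\perp$.

Now let $V^T\E(y)W=\bz$. The columns of $Z$ lie in $e^\perp$, so $Z^T\E(y)W=\bz$. Thus $Z^T\E(y)Z$ annihilates $\Ms^\perp$ and belongs to $\Sy(\Ms)$. As $A^*$ is positive definite on $\Ms$, we get $y+\lambda y^*\in\Cs$ for large $\lambda$, and $y=(y+\lambda y^*)-\lambda y^*$.
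\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Statements 1 and 2 are equivalent by Theorem \ref{thmcone} with $s=n-1$. Statement 2 implies Statement 3 by Lemma \ref{lemnec}. Statement 3 implies Statement 1, for any framework, by Lemma \ref{lemsuff}.

Finally, $\aff(\Fs)$ is a linear subspace, and it contains the tangent cone $\Cs$. For the chain of Lemma \ref{lemnec} we therefore have
\[
\aff(\Fs)\subseteq\{y:V^T\E(y)W=\bz\}\subseteq\Cs-\Cs\subseteq\aff(\Fs),
\]
which proves (\ref{eqaff}).
\end{proof}

\section{The Length of a Stress Chain}
\label{seclength}

In this section we prove Theorem \ref{thmlength}. We define the graphs, analyze them on the line, and then pass to $\Rs^r$ by coning.

\subsection{The Graphs}

Let $\Gamma$ be the graph whose vertex set is the union of $I=\{o,a_1,a_2,b_1,b_2\}$ and $I'=\{o',c_1,c_2,d_1,d_2\}$. Its edges are the pairs contained in one of the four \emph{triples}
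\[
\{o,a_1,b_1\},\quad\{o,a_2,b_2\},\quad\{o',c_1,d_1\},\quad\{o',c_2,d_2\},
\]
together with the eight pairs $\{a_i,c_j\}$ and $\{b_i,d_j\}$, $i,j\in\{1,2\}$. We call $\{a_2,b_2\}$ the \emph{input} and $\{a_1,c_1\}$ the \emph{output} of $\Gamma$.

Take copies $\Gamma_1,\ldots,\Gamma_t$ of $\Gamma$. For $m<t$, identify the vertices $a_1,c_1$ of $\Gamma_m$ with the vertices $a_2,b_2$ of $\Gamma_{m+1}$, in this order. Then make all $t$ outputs missing edges. The resulting graph $G_t$ has $8t+2$ vertices. Let $T_m$ be the triple $\{o,a_2,b_2\}$ of $\Gamma_m$, and let $\{k,l\}$ be the output of $\Gamma_t$. The graph $G$ of Theorem \ref{thmlength} is obtained from $G_t$ by adding $r-1$ \emph{apexes}, each adjacent to all other vertices.

\begin{lem}\label{lemlinked}
If $(G,p)$ is in general position in $\Rs^r$, then every output is universally linked.
\end{lem}
\begin{proof}
Let $y\in\Fs$ correspond to $(G,q)$. We show by induction on $m$ that $y$ vanishes at the output of $\Gamma_m$.

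Let $T$ be a triple of $\Gamma_m$, and let $T^+$ consist of $T$ and the apexes. By general position, some vector $z$ with $\Ph^Tz=\bz$ has support exactly $T^+$. Each pair in $T^+$ is an edge or the output of $\Gamma_{m-1}$. So $p$ and $q$ are congruent on $T^+$, and $Q^Tz=\bz$. By (\ref{eqy}), $\E(y)z$ is then a multiple of $e$. Its entries on $T^+$ are zero, so $\E(y)z=\bz$.

Combine the vectors $z$ of the two triples through $o$ so that the entry at $o$ cancels, and do the same at $o'$. The columns of $\E(y)$ at the apexes are zero. We thus obtain vectors $\alpha,\beta,\gamma,\delta$, with supports exactly $\{a_1,a_2\}$, $\{b_1,b_2\}$, $\{c_1,c_2\}$, $\{d_1,d_2\}$, such that
\[
\E(y)(\alpha+\beta)=\E(y)(\gamma+\delta)=\bz .
\]
It follows that $\alpha^T\E(y)\gamma=\beta^T\E(y)\delta$. The right side is zero, and the left side is $\alpha_{a_1}\gamma_{c_1}y_{a_1c_1}$. Hence $y_{a_1c_1}=0$.
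\end{proof}

\subsection{Frameworks of $G_t$ on the Line}

We regard a configuration on the line as a vector. In each copy of $\Gamma$, let $p^*$ take the values
\[
0 \mbox{ at } o,o',\qquad 1 \mbox{ at } a_1,a_2,d_1,d_2,\qquad -1 \mbox{ at } b_1,b_2,c_1,c_2 .
\]
This is consistent with the identifications. Throughout this subsection, $p$ is any configuration of $G_t$ sufficiently close to $p^*$. For each triple $T$, fix a vector $z_T$ with support $T$ that is orthogonal to $e$ and $p$. Let
\[
\Rr=\{x:\ z_T^Tx=0 \mbox{ for all triples } T\}.
\]
Equivalently, $x\in\Rr$ if $x$ is an affine function of $p$ on each triple.

Two vectors $u,v$ are \emph{separated} in a graph if their supports are disjoint and are not joined by an edge. In that case $u\odot v$ is supported on the missing edges, and $u^T\Omega v=0$ for every $\Omega$ that vanishes at the missing edges.

\begin{lem}\label{lemS}
There is a positive semidefinite matrix $S$ with range $\Rr$ such that $S-t(ee^T+pp^T)$ is supported on the missing edges of $G_t$.
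\end{lem}
\begin{proof}
We first work on one copy of $\Gamma$. Let $\Rr_\Gamma\subset\Rs^{10}$ be the $6$-dimensional space of vectors that are affine in $p$ on each of its four triples. Define the following elements of $\Rr_\Gamma$, all continuous in $p$.
\begin{itemize}
\item $\rho_i$ equals $p-p_o$ on $\{a_i,b_i\}$, and $\sigma_i$ equals $p-p_{o'}$ on $\{c_i,d_i\}$. Both are zero elsewhere.
\item $\phi_a$ and $\phi_b$ vanish on $I'$ and equal $1$ at $o$. Moreover, $\phi_a$ vanishes at $a_1,a_2$, and $\phi_b$ vanishes at $b_1,b_2$.
\item $\phi_c$ and $\phi_d$ vanish on $I$ and equal $1$ at $o'$. Moreover, $\phi_c$ vanishes at $c_1,c_2$, and $\phi_d$ vanishes at $d_1,d_2$.
\end{itemize}
The pairs $(\phi_a,\phi_d)$, $(\phi_b,\phi_c)$, $(\rho_1,\rho_2)$ and $(\sigma_1,\sigma_2)$ are separated in $\Gamma$. Put
\[
S_\Gamma=ee^T+pp^T-\tfrac12\,\phi_a\odot\phi_d-\tfrac12\,\phi_b\odot\phi_c-\rho_1\odot\rho_2-\sigma_1\odot\sigma_2 .
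\]
Let $e_I,e_{I'}$ be the indicator vectors of $I,I'$, and let $\rho=\rho_1+\rho_2$ and $\sigma=\sigma_1+\sigma_2$. At $p=p^*$ we have
\[
p=\rho+\sigma,\quad \phi_a=e_I-\rho,\quad\phi_b=e_I+\rho,\quad\phi_c=e_{I'}+\sigma,\quad\phi_d=e_{I'}-\sigma,
\]
and substitution gives
\[
S_\Gamma=e_Ie_I^T+e_{I'}e_{I'}^T+\rho_1\rho_1^T+\rho_2\rho_2^T+\sigma_1\sigma_1^T+\sigma_2\sigma_2^T .
\]
Thus $S_\Gamma$ has six positive eigenvalues at $p^*$, and hence near $p^*$. Its range always lies in $\Rr_\Gamma$. So near $p^*$ it is positive semidefinite with range $\Rr_\Gamma$.

Next, extend each vector $x$ on $\Gamma_m$ to a vector $X_mx$ on $G_t$ as follows. On the earlier copies, $X_mx$ is the affine function of $p$ that agrees with $x$ on the input of $\Gamma_m$. On the later copies, it is the affine function that agrees with $x$ on the output. The linear map $X_m$ sends the restrictions of $e$ and $p$ to $e$ and $p$, and it sends $\Rr_{\Gamma_m}$ into $\Rr$.

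If $u,v$ are separated in $\Gamma$, then $X_mu,X_mv$ are separated in $G_t$. Indeed, the input is an edge of $\Gamma$, so one of $u,v$ vanishes on both its ends, and the extension of that vector vanishes on all earlier copies. The same argument applies to the output and the later copies.

Consequently $S=\sum_mX_mS_{\Gamma_m}X_m^T$ is positive semidefinite and differs from $t(ee^T+pp^T)$ only at missing edges. Its range is $\sum_mX_m\Rr_{\Gamma_m}$, which lies in $\Rr$ and contains $e$ and $p$. For $x\in\Rr$, the vector $x-\sum_mX_m(x|_{\Gamma_m})$ is affine in $p$ on each copy. Consecutive copies share two distinct points, so this vector is a combination of $e$ and $p$. Hence the range is all of $\Rr$.
\end{proof}

For $0\le j\le t-1$, let $\Rr_j$ be the space of vectors orthogonal to $z_T$ for all triples $T$ other than $T_{j+1},\ldots,T_t$. In the copy $\Gamma_m$, choose vectors $u_m$, $u'_m$ and $v_m$ with supports exactly
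\[
\{o,a_1\},\qquad\{o,b_1\},\qquad\{c_1,d_1\},
\]
such that $u_m$ and $u_m'$ are orthogonal to $z_{\{o,a_1,b_1\}}$ and $v_m$ is orthogonal to $z_{\{o',c_1,d_1\}}$. Since the outputs are missing edges, $u_m$ and $v_m$ are separated in $G_t$. The next lemma says that a nested sequence cannot detect the collinearity of $T_m$ before its $m$th term.

\begin{lem}\label{lemslow}
A nested sequence for $(G_t,p)$ of length $h\le t-1$ satisfies $\Rr_j\subseteq\Ns_j$ for $j=0,\ldots,h$. In particular, $u_t,v_t\in\Ns_h$.
\end{lem}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and assume $\Rr_{j-1}\subseteq\Ns_{j-1}$, so that $\Omega_j$ is positive semidefinite on $\Rr_{j-1}\supseteq\Rr$. By Lemma \ref{lemS},
\[
\tra(\Omega_jS)=t\,(e^T\Omega_je+p^T\Omega_jp)=0 .
\]
Hence $\Rr\subseteq\Ns_j$, and $x^T\Omega_jx'=0$ whenever $x\in\Rr$ and $x'\in\Rr_{j-1}$.

Fix $m$ with $j\le m<t$. Let $\Rr'\subseteq\Rr_{j-1}$ be the space of vectors orthogonal to $z_T$ for all $T\ne T_m,T_{m+1}$. The map $\pi:\Rr'\to\Rs^2$ given by $\pi(x)=(z_{T_m}^Tx,\;z_{T_{m+1}}^Tx)$ has kernel $\Rr$. So there is $\Phi\in\Sy^2$ such that
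\[
x^T\Omega_jx'=\pi(x)^T\Phi\,\pi(x')\qquad\mbox{for all } x,x'\in\Rr'.
\]
Let $\zeta_m$ be the indicator vector of the vertices outside $\Gamma_1,\ldots,\Gamma_m$. It is constant on every triple except $T_{m+1}$, where it has exactly one nonzero entry. The vectors $u'_m,\zeta_m,u_m,v_m$ all lie in $\Rr'$. Writing $*$ for nonzero numbers, we have
\[
\pi(u_m')=(*,0),\qquad\pi(\zeta_m)=(0,*),\qquad\pi(u_m)=(*,*),\qquad\pi(v_m)=(0,*).
\]
Since $u'_m$ and $\zeta_m$ are separated, $\Phi_{12}=0$. Since $u_m$ and $v_m$ are separated, it follows that $\Phi_{22}=0$. Therefore $\zeta_m^T\Omega_j\zeta_m=0$, that is, $\zeta_m\in\Ns_j$.

The space $\Rr_j$ is spanned by $\Rr$ and $\zeta_j,\ldots,\zeta_{t-1}$, which completes the induction. Finally, $u_t,v_t\in\Rr_{t-1}\subseteq\Rr_h$.
\end{proof}

\subsection{Frameworks of $G$ in $\Rs^r$}

\begin{proof}[Proof of Theorem \ref{thmlength}]
Statement 1 follows from Lemma \ref{lemlinked}.

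Let $\epsilon_1,\ldots,\epsilon_r$ be the standard basis of $\Rs^r$. Place each vertex $i$ of $G_t$ at $p_i^*\epsilon_1$ and the apexes at $\epsilon_2,\ldots,\epsilon_r$. Let $p$ be any generic configuration sufficiently close to this one. Let $f$ and $g$ be the affine functions on $\Rs^r$ that vanish at the apexes of $(G,p)$ and satisfy $f(\bz)=f(\epsilon_1)=g(\epsilon_1)=1$ and $g(\bz)=0$. For each vertex $i$ of $G_t$, the number $f(p^i)$ is close to $1$, and $\bar p_i=g(p^i)/f(p^i)$ is close to $p^*_i$. We apply the previous subsection to $(G_t,\bar p)$.

Define $\Lambda:\Rs^{8t+2}\to\Rs^n$ by $(\Lambda x)_i=f(p^i)x_i$ on $G_t$ and $(\Lambda x)_i=0$ at the apexes. The vectors $\Lambda e$ and $\Lambda\bar p$ list the values of $f$ and $g$, so they lie in the range of $\Ph$.

Let $\Omega_1,\ldots,\Omega_h$ be a nested sequence for $(G,p)$ with $h\le t-1$. The matrices $\Lambda^T\Omega_j\Lambda$ form a nested sequence for $(G_t,\bar p)$, whose subspaces are the preimages $\Lambda^{-1}(\Ns_j)$. By Lemma \ref{lemslow}, $\Lambda u_t$ and $\Lambda v_t$ lie in $\Ns_h$. These two vectors are separated in $G$, so $\Lambda u_t\odot\Lambda v_t=\E(y)$ for some $y$. Then $y_{kl}\ne0$ and $\E(y)W=\bz$, and Condition (\ref{condchain}) fails.

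Now suppose that a universally rigid subframework contains $k$ and $l$. It must contain a third vertex $w$ of $G_t$. Otherwise its points would be affinely independent, and the distance between $k$ and $l$ could be changed with all other distances fixed. With $S$ from Lemma \ref{lemS}, define $y^*$ by
\[
\E(y^*)=\Lambda\bigl(t(ee^T+\bar p\bar p^T)-S\bigr)\Lambda^T .
\]
Then $Z^T\E(y^*)Z=-Z^T\Lambda S\Lambda^TZ\preceq\bz$. By Theorem \ref{thmmain}, $\E(y^*)$ vanishes at all pairs in $\{k,l,w\}$. Let $z$ be a vector with $\Ph^Tz=\bz$ whose support consists of $k,l,w$ and the apexes. Then
\[
0=z^T\E(y^*)z=-z^T\Lambda S\Lambda^Tz,
\]
so $\Lambda^Tz$ is orthogonal to $\Rr$. The support of $\Lambda^Tz$ is $\{k,l,w\}$. But the vectors $\rho_1$ and $\sigma_1$ of $\Gamma_t$, extended by zeros, lie in $\Rr$ and have supports $\{a_1,b_1\}$ and $\{c_1,d_1\}$. One of these supports meets $\{k,l,w\}=\{a_1,c_1,w\}$ in exactly one vertex, a contradiction.
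\end{proof}

\section{Globally Linked Pairs}
\label{secglobal}

The proof of Theorem \ref{thmglobal} has three parts: a transfer between generic frameworks, a construction for $r\le2$, and an example for $r\ge3$.

\subsection{From One Generic Framework to All}

We extract from Theorem \ref{thmcone} a linear condition that involves no signs. It uses all stress matrices at once, as do the shared stress kernel of \cite{ght10} and Garamv\"olgyi's stress-linked pairs \cite{gar23}.

\begin{lem}\label{lemtransfer}
If $\{k,l\}$ is locally linked in $\Rs^{r+1}$ in some generic framework $(G,p)$ in $\Rs^r$, then it is globally linked in $G$ in $\Rs^r$.
\end{lem}
\begin{proof}
We first show that $(G,p)$ has the following property:
\begin{equation}\label{eqlin}
\mbox{if } Z^T\E(y)\,\Omega=\bz \mbox{ for all stress matrices }\Omega, \mbox{ then } y_{kl}=0 .
\end{equation}
Let $y$ satisfy the hypothesis of (\ref{eqlin}), and take a spectral decomposition $-Z^T\E(y)Z=\sum_i\lambda_ix_ix_i^T$ with all $\lambda_i\ne0$. By Lemma \ref{lemstress}, $\Psi x_i=\bz$ for every $\Psi\in\Ls^\perp$. Hence $x_ix_i^T\in\Ls$, say $x_ix_i^T=-Z^T\E(y^i)Z$. Each $y^i$ lies in $\Cs_{r+1}$, and $y-\sum_i\lambda_iy^i$ lies in $\Cs_r\subseteq\Cs_{r+1}$. By Theorem \ref{thmcone} all these vectors vanish at $\{k,l\}$, and so does $y$.

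Let $p'$ be another generic configuration in $\Rs^r$. Choose a Gale matrix of $p$, not necessarily with orthonormal columns, and a basis of the stress matrices of $(G,p)$, all with entries in the field $\Qs(p)$. Property (\ref{eqlin}) says that appending the equation $y_{kl}=0$ does not raise the rank of a certain linear system over $\Qs(p)$. The field isomorphism $\Qs(p)\to\Qs(p')$ that sends $p$ to $p'$ preserves ranks. It carries our choices to a Gale matrix and a basis of the stress matrices of $(G,p')$. So (\ref{eqlin}) holds for every generic framework of $G$ in $\Rs^r$.

Finally, let $(G,p)$ be any of these frameworks, and let $y$ correspond to an equivalent framework $(G,q)$ in $\Rs^r$. By (\ref{eqy}), (\ref{eqK}) and Theorem \ref{thmknown}(1),
\[
Z^T\E(y)\,\Omega=-2Z^TQQ^T\Omega=\bz
\]
for every stress matrix $\Omega$. Hence $y_{kl}=0$.
\end{proof}

\subsection{The Line and the Plane}

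\begin{lem}\label{lembase}
Let $H$ be globally rigid in $\Rs^r$, with at least $r+2$ vertices. Some generic framework of $H$ in $\Rs^r$ has a positive semidefinite stress matrix $\Omega$ that is nonzero on every edge and for which $\Omega\E(y)=\bz$ implies $y=\bz$.
\end{lem}
\begin{proof}
By Theorem \ref{thmknown}(2), some generic framework has a stress matrix $Z\Psi Z^T$ with $\Psi\succ\bz$. Deleting an edge preserves infinitesimal rigidity, so the linear constraint of that edge depends on the others. Thus each edge is in the support of some stress matrix. A small perturbation of $\Psi$ within $\Ls^\perp$ therefore makes $\Omega=Z\Psi Z^T$ nonzero on all edges and keeps $\Psi\succ\bz$. If $\Omega\E(y)=\bz$, then $Z^T\E(y)=\bz$, so $y\in\Cs_r$. Lemma \ref{lemUY} gives $y=\bz$.
\end{proof}

Call a stress matrix of a planar framework of $H$ \emph{good} if it is positive semidefinite, is nonzero on every edge, and satisfies (\ref{condalf}) for every missing edge $\{k,l\}$ with $\kappa_H(k,l)\ge3$.

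\begin{lem}\label{lemplane}
Every $\mathcal{R}_2$-connected graph $H$ has a generic planar framework with a good stress matrix.
\end{lem}
\begin{proof}
We use induction on the number of vertices, together with Theorem \ref{thmknown}(3). If $H$ is $3$-connected, Lemma \ref{lembase} applies. Otherwise, split $H$ at a separating pair $\{a,b\}$ into two smaller $\mathcal{R}_2$-connected graphs $H_1$ and $H_2$, each including the edge $\{a,b\}$.

Let $\As_i^+$ and $\As_i^-$ be the sets of planar configurations of $H_i$ that have a good stress matrix with positive and with negative $(a,b)$ entry, respectively. These sets are $\Qs$-definable and invariant under similarities. By induction and Lemma \ref{lemgen}, one of the two has a generic interior point $p$.

We claim that the other also has nonempty interior. Take a projective transformation whose denominator $f$ vanishes at no point of $p$ and has opposite signs at $p^a$ and $p^b$. Let $\Delta$ be the diagonal matrix with entries $f(p^j)$. The transformation replaces $\Ph$ by $\Delta^{-1}\Ph A$ with $A$ invertible, so it takes a stress matrix $\Omega$ to the stress matrix $\Delta\Omega\Delta$. This preserves goodness, because $\Delta\E(y)\Delta$ has the same support as $\E(y)$, and it reverses the sign of the $(a,b)$ entry. The same holds at all configurations near $p$, where the transformation is a local homeomorphism. This proves the claim.

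Take an interior point of $\As_1^+$. Take an interior point of $\As_2^+$ if $\{a,b\}$ is an edge of $H$, and of $\As_2^-$ if it is not. We may assume that $p^a\ne p^b$ in both and, after a similarity, that they agree at $a$ and $b$. Together they give a configuration of $H$. Perturb it to a generic one whose two restrictions remain in the chosen sets. Let $\Omega_1$ and $\Omega_2$ be corresponding good stress matrices, extended by zeros. If $\{a,b\}$ is not an edge of $H$, multiply $\Omega_2$ by a positive scalar so that the $(a,b)$ entries cancel. Then $\Omega=\Omega_1+\Omega_2$ is a positive semidefinite stress matrix for $H$, and it is nonzero on every edge.

Suppose that $\Omega\E(y)=\bz$. Since $\Omega_1,\Omega_2\succeq\bz$, we get $\Omega_1\E(y)=\Omega_2\E(y)=\bz$. In particular,
\[
0=\tra(\Omega_1\E(y))=2(\Omega_1)_{ab}\,\E(y)_{ab},
\]
so $\E(y)_{ab}=0$. The principal submatrix of $\E(y)$ on $H_i$ is therefore supported on the missing edges of $H_i$, and it is annihilated by $\Omega_i$.

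Let $\{k,l\}\ne\{a,b\}$ be a missing edge of $H$ with $\kappa_H(k,l)\ge3$. Then $k$ and $l$ lie in the same $H_i$. Of three internally disjoint paths between them, at most one leaves $H_i$, and its detour can be replaced by the edge $\{a,b\}$. So $\kappa_{H_i}(k,l)\ge3$, and $y_{kl}=0$ because $\Omega_i$ is good.
\end{proof}

\subsection{Dimension Three and Higher}

The next example rests on the description of the stresses of complete bipartite frameworks by Bolker and Roth \cite{br80}. We include the short computation that is needed.

\begin{lem}\label{lemhigh}
Let $r\ge3$. Let $G$ be obtained by gluing $K_{r+2,r+2}$ and $K_{r+2}$ along an edge $\{k,l\}$ and deleting that edge. Then $\{k,l\}$ is globally linked in $G$ in $\Rs^r$, but it is not locally linked in $\Rs^{r+1}$ in any generic framework in $\Rs^r$.
\end{lem}
\begin{proof}
Let $p$ be generic. Let $z_1,z_2,z_3$ be vectors in the null space of $\Ph^T$ whose supports are the two sides of $K_{r+2,r+2}$ and the vertex set of $K_{r+2}$, respectively. They are linearly independent. Choose $\mu\ne0$ so that the $(k,l)$ entry of
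\[
\Omega=z_1\odot z_2+\mu\,z_3z_3^T
\]
is zero. Then $\Omega$ is a stress matrix.

We claim that every stress matrix $\Omega'$ is a multiple of $\Omega$. Its rows at the vertices of $K_{r+2}$ other than $k,l$ are multiples of $z_3^T$. By symmetry, subtracting a single multiple of $z_3z_3^T$ makes all these rows zero. What remains is a stress matrix of $K_{r+2,r+2}$, so
\[
\begin{bmatrix}\Delta_1&B\\B^T&\Delta_2\end{bmatrix}\begin{bmatrix}\Ph_1\\ \Ph_2\end{bmatrix}=\bz
\]
with $\Delta_1,\Delta_2$ diagonal. This gives $\Ph_1^T\Delta_1\Ph_1=\Ph_2^T\Delta_2\Ph_2$, a linear relation among $2r+4$ matrices $\hat p^i(\hat p^i)^T$, where $\hat p^i=(p^i,1)$. These matrices are linearly independent, since $p$ is generic and $2r+4\le\binom{r+2}{2}$. Hence $\Delta_1=\Delta_2=\bz$. The rows and columns of $B$ are then affine dependencies of the two sides, so the remaining matrix is a multiple of $z_1\odot z_2$. The condition $\Omega'_{kl}=0$ proves the claim.

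Note that $z_3^T\E(y)z_3=2(z_3)_k(z_3)_l\,y_{kl}$ for all $y$. If $y$ corresponds to an equivalent framework $(G,q)$ in $\Rs^r$, then $\Omega Q=\bz$ by Theorem \ref{thmknown}(1), and so $z_3^TQ=\bz$. By (\ref{eqy}) and (\ref{eqK}), $z_3^T\E(y)z_3=0$. Thus $\{k,l\}$ is globally linked.

On the other hand, since $z_1,z_2,z_3$ are independent, there is a vector $x$ with $z_3^Tx=1$ and $x^T\Omega x=0$. By the claim and Lemma \ref{lemstress}, $Z^Txx^TZ=-Z^T\E(y)Z$ for some $y$. This $y$ lies in $\Cs_{r+1}$ and has $z_3^T\E(y)z_3=-1$, so $y_{kl}\ne0$. By Theorem \ref{thmcone}, $\{k,l\}$ is not locally linked in $\Rs^{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmglobal}]
Theorem \ref{thmalf} gives (a) $\Rightarrow$ (b), the definitions give (b) $\Rightarrow$ (c), and Lemma \ref{lemtransfer} gives (c) $\Rightarrow$ (d). Lemma \ref{lemhigh} provides the examples for $r\ge3$.

It remains to derive (a) from (d) when $r\le2$. By Theorem \ref{thmknown}(4), $k$ and $l$ lie in a subgraph $H$ that is a cycle if $r=1$, and is $\mathcal{R}_2$-connected with $\kappa_H(k,l)\ge3$ if $r=2$. Cycles are globally rigid on the line. So Lemma \ref{lembase} or Lemma \ref{lemplane} gives a generic framework of $H$ with a positive semidefinite stress matrix that satisfies (\ref{condalf}) in $H$. Place the other vertices of $G$ generically and extend this matrix by zeros to a stress matrix $\Omega$ for $G$. If $\Omega\E(y)=\bz$, the same equation holds for the principal submatrices on $H$. The submatrix of $\E(y)$ is supported on the missing edges of $H$, and therefore $y_{kl}=0$.
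\end{proof}

\begin{thebibliography}{99}

\bibitem{alf10} A. Y. Alfakih. On the universal rigidity of generic bar frameworks. \emph{Contrib. Discrete Math.}, 5:7--17, 2010.

\bibitem{alf15} A. Y. Alfakih. Universal rigidity of bar frameworks via the geometry of spectrahedra. arXiv:1504.00578, 2015.

\bibitem{ar78} L. Asimow and B. Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.}, 245:279--289, 1978.

\bibitem{bpr06} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{br80} E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.}, 90:27--44, 1980.

\bibitem{bw81} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{con82} R. Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

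\bibitem{con05} R. Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33:549--563, 2005.

\bibitem{cg15} R. Connelly and S. J. Gortler. Iterative universal rigidity. \emph{Discrete Comput. Geom.}, 53:847--877, 2015.

\bibitem{cg17} R. Connelly and S. J. Gortler. Prestress stability of triangulated convex polytopes and universal second order rigidity. arXiv:1510.04185, 2015.

\bibitem{cgt20} R. Connelly, S. J. Gortler and L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. \emph{Combinatorica}, 40:1--37, 2020.

\bibitem{gar23} D. Garamv\"olgyi. Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851, 2023.

\bibitem{ght10} S. J. Gortler, A. D. Healy and D. P. Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.}, 132:897--939, 2010.

\bibitem{gt14} S. J. Gortler and D. P. Thurston. Characterizing the universal rigidity of generic frameworks. \emph{Discrete Comput. Geom.}, 51:1017--1036, 2014.

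\bibitem{hen92} B. Hendrickson. Conditions for unique graph realizations. \emph{SIAM J. Comput.}, 21:65--84, 1992.

\bibitem{izm17} I. Izmestiev. Statics and kinematics of frameworks in Euclidean and non-Euclidean geometry. arXiv:1707.02172, 2017.

\bibitem{jj05} B. Jackson and T. Jord\'an. Connected rigidity matroids and unique realizations of graphs. \emph{J. Combin. Theory Ser. B}, 94:1--29, 2005.

\bibitem{jn15} T. Jord\'an and V.-H. Nguyen. On universally rigid frameworks on the line. \emph{Contrib. Discrete Math.}, 10(2):10--21, 2015.

\bibitem{jt26} T. Jord\'an and S. Tanigawa. Characterizing globally linked pairs in graphs. arXiv:2603.25428, 2026.

\bibitem{ot20} R. Oba and S. Tanigawa. Characterizing the universal rigidity of generic tensegrities. arXiv:2004.14718, 2020.

\bibitem{tan17} S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. \emph{SIAM J. Optim.}, 27:986--1009, 2017.

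\end{thebibliography}

\end{document}
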